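# Transformers versus the Kesten–Stigum Threshold in Multi-class Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained Transformers can reach the statistical limit of Gaussian mixture clustering when the centers are far apart and a good initialization is supplied. We determine how close the centers may be when the network works from raw data. For $N$ samples from a fixed number $k$ of classes in dimension $d\asymp N$, the answer is exactly the Kesten–Stigum threshold $\Delta^2=2k\sqrt{d/N}$. At and below it, no Transformer with analytic activations, quasi-polynomial size, polylogarithmic logits and pre-activations, and depth $o(\log N/\log\log N)$ beats random guessing. Above it, $O(\log\log N)$ Softmax Attention layers do. The lower bound uses no hardness assumption, holds for all weights, and extends to polynomially many classes. For large $k$ it covers instances on which exhaustive search labels almost every sample correctly. Hence no amount of pretraining brings these networks to the statistical limit of multi-class clustering.

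## 1 Introduction

A Transformer (Vaswani et al., 2017) pretrained on many instances of a statistical problem can often solve a new instance in one forward pass. He et al. (2025a) studied this ability for clustering a mixture of $k$ Gaussians with unit noise and centers at distance $\Delta$. They constructed Transformers that imitate Lloyd's algorithm from a spectral initialization, and concluded that enough pretraining yields the minimax error rate. They left the removal of the initialization open.

Their guarantee requires a large separation. For balanced classes and $d=N$ it needs $\Delta^2\gg k^3$, although accurate clustering is possible once $\Delta^2\gg\sqrt{k\log k}$ (Banks et al., 2018; Even et al., 2024). Between the two lies the Kesten–Stigum threshold $\Delta^2=2k$, below which the leading eigenvectors of the data become uninformative (Baik et al., 2005). Lesieur et al. (2016) conjectured that no efficient algorithm works there. Pretraining, however, searches through a very large set of algorithms. Can it find one that crosses the threshold?

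We prove that it cannot, for a broad class of multi-layer Transformers. The proof has two parts.

1. *A Transformer is a random polynomial of low degree.* Softmax with logits of order $\log N$ has no low-degree uniform approximation. It does have a randomized one, accurate on each input with high probability.
2. *Below the threshold, a polynomial of low degree sees only the noise.* With high probability, its value on the data agrees, up to a small relative error, with a quantity independent of the labels.

**Contributions.**

1. We prove an unconditional lower bound for Transformers at and below the Kesten–Stigum threshold (Theorem 3.1). It survives a short hint that depends arbitrarily on the data and labels, such as a chain of thought.
2. We give an attention-only Transformer, with no initialization or positional encoding, that beats chance everywhere above the threshold (Theorem 3.2). The threshold is therefore exact, including its constant.
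3. We prove the two statements above (Proposition 3.2 and Theorem 3.3). The second is a low-degree lower bound that holds in probability rather than in mean square, up to polynomially large degree.

### 1.1 Related Works

**Transformers for clustering.** He et al. (2025a,b), Chen, Wu and Fang (2025) and Park et al. (2026) show that Transformers can execute spectral methods, EM, tensor power iteration or Lloyd's algorithm. Such constructions do not limit what other weights might achieve.

**Computational limits of clustering.** The closest lower bounds are due to Even et al. (2024, 2025), who build on Schramm and Wein (2022). They show that polynomials of logarithmic degree have trivial mean squared error when $\Delta^2$ is below both the Kesten–Stigum threshold and $\sqrt d/\mathrm{polylog}\,N$. Carpentier and Verzelen (2026) treat moderate dimensions. Sohn and Wein (2025) and Fu et al. (2026) obtain sharp results for related models.

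These mean-square bounds do not apply to a polynomial that is accurate on typical inputs and huge on rare ones, which is what approximating a Transformer produces. Going beyond mean square is a recognized difficulty. Diakonikolas et al. (2025) did so for testing in non-Gaussian component analysis, and Hsieh et al. (2026) for symmetric statistics and constant-size subgraph counts.

**Lower bounds for Transformers.** Unconditional bounds are known for one layer (Sanford et al., 2023) and for narrow causal decoders (Chen, Peng and Wu, 2025), on worst-case inputs. Ours concerns wide multi-layer encoders on a natural distribution. Alman and Song (2023) use polynomial approximation of attention with small logits to design fast algorithms.

**Notations.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the Euclidean norm of all entries of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ is the operator norm. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top/N$. Constants $C$ are universal and may change between occurrences.

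**Organizations.** Section 2 defines the model. Section 3 states the results and outlines the proofs, and Section 4 discusses their limits. Complete proofs are in the appendices.

## 2 Transformers and the Clustering Problem

### 2.1 The Transformer Architecture

We use the layers of He et al. (2025a), together with a normalization layer. SoftMax acts on each column.

**Definition 2.1 (Layers).** A layer is one of the following maps on $H\in\mathbb R^{D\times N}$:

$$
\begin{aligned}
\mathrm{Attn}(H)&=H+\textstyle\sum_{m=1}^M V_mH\,\mathrm{SoftMax}\big((Q_mH)^\top K_mH\big),\\
\mathrm{nAttn}(H)&=H+\textstyle\sum_{m=1}^M V_mH\,(Q_mH)^\top K_mH,\\
\mathrm{FC}(H)&=H+W_2\,\sigma(W_1H),\\
\mathrm{Norm}(H)&=H+W_2\,\mathrm{rms}(W_1H).
\end{aligned}
$$

Here $W_1$ has $D'$ rows, and $\mathrm{rms}$ divides each column $h$ by $(\|h\|^2/D')^{1/2}$. The real activation $\sigma$ extends holomorphically to $|\mathrm{Im}\,\zeta|\le1$, where $|\sigma(\zeta)|\le10e^{|\zeta|}$. Examples are GELU, SiLU, softplus, sigmoid and tanh.

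**Definition 2.2 (Transformer).** Let $H^{(0)}$ be the data $X\in\mathbb R^{d\times N}$ stacked on a fixed matrix $P$, and let $H^{(\ell)}$ be the result of applying a layer to $H^{(\ell-1)}$. A Transformer of depth $L$ outputs

$$TF_\theta(X)=\mathrm{SoftMax}\big(\widetilde W_0H^{(L)}\widetilde W_1\big)\in\mathbb R^{k\times N}.$$

The parameter $\theta$ includes $P$, which can carry biases, positional encodings and prompts.

**Definition 2.3 (Size and range).** The *size* of a Transformer is the largest of $N,k,D,D',M$ and the absolute values of the entries of $\theta$. An input $X$ is *in range $R$* if, in the forward pass on $X$:

- every argument of SoftMax or $\sigma$ has entries in $[-R,R]$;
- every mean square $\|h\|^2/D'$ in a Norm layer lies in $[1/R,R]$;
- every entry of every $H^{(\ell)}$ has absolute value at most $e^R$.

**Remark 1.** We consider size at most $e^R$. Already $R=O(\log N)$ allows polynomial width, polynomially large weights, and attention sharp enough to select a single token. Logits of order $\log N$ are what He et al. (2025a) use to form cluster means and hard assignments.

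### 2.2 The Learning Problem

The labels $z_i$ are uniform on $[k]$, and

$$X_i=\mu_{z_i}+Z_i,\qquad \mu_l\sim\mathcal N(0,\rho I_d),\qquad Z_i\sim\mathcal N(0,I_d),\qquad \rho=\frac{\Delta^2}{2d}.$$

All labels, centers and noise vectors are independent. Thus $\mathbb E\|\mu_l-\mu_{l'}\|^2=\Delta^2$ for $l\ne l'$. For $A\in\mathbb R^{k\times N}$ whose columns are probability vectors, define

$$\mathrm{Acc}(A)=\max_{\pi\in\mathcal S_k}\frac1N\sum_{i=1}^N A_{\pi(z_i),i}.$$

The loss of He et al. (2025a) equals $2(1-\mathrm{Acc})$. Uniform guessing has accuracy $1/k$. Set

$$\gamma=\frac{\Delta^2}{2k\sqrt{d/N}},\qquad \eta=\rho\sqrt d=\frac{\gamma k}{\sqrt N},\qquad n_0=\min\{N,d\},\qquad \kappa=\max\Big\{\eta,\sqrt{k/n_0}\Big\}.$$

The Kesten–Stigum threshold is $\gamma=1$. For fixed $k,\gamma$ and $d\asymp N$, we have $\kappa\asymp N^{-1/2}$.

### 2.3 Pretraining and Hints

Pretraining selects $\theta$ using instances independent of the test instance. A lower bound for every fixed $\theta$ therefore covers every loss, optimizer and number of pretraining tasks.

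We allow more. The parameter may be chosen from a fixed set $\mathcal F$ of at most $e^R$ candidates *after* seeing $X$ and $z$. This models an arbitrary hint of $R$ bits written into $P$, such as a chain of thought or a few labeled examples.

## 3 Theoretical Results

### 3.1 The Lower Bound

**Theorem 3.1.** *There is a universal $c>0$ with the following property. Let $\gamma\le1$, $R\ge2$, $L\ge1$ and $R^L\le\kappa^{-c}$. Let $\mathcal F$ be a set of at most $e^R$ Transformers of depth at most $L$ and size at most $e^R$. Let $\mathcal E$ be the event that $X$ is in range $R$ for all of them. Then*

$$\mathbb P\Big(\mathcal E\ \text{ and }\ \max_{\theta\in\mathcal F}\mathrm{Acc}\big(TF_\theta(X)\big)>\frac1k+\kappa^c\Big)\le\kappa^c.$$

**Remark 2.** Fix $\varepsilon>0$ and suppose that

$$k\le N^{-\varepsilon}\min\{N,d\},\qquad \Delta^2\le\min\big\{2k\sqrt{d/N},\ N^{-\varepsilon}\sqrt d\big\}.$$

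Then $\kappa\le N^{-\varepsilon/2}$, so beating chance requires

$$L\log R\ge \frac{c\varepsilon}{2}\log N.$$

With polylogarithmic range, the depth must be of order at least $\log N/\log\log N$. At constant depth, the theorem allows logits and hint lengths $N^{\Omega(1)}$ and size $\exp(N^{\Omega(1)})$. Up to the factors $N^{-\varepsilon}$, the displayed region is the one conjectured to be hard by Even et al. (2025).

### 3.2 The Matching Upper Bound

**Theorem 3.2.** *Fix $k\ge2$ and $\gamma>1$, and let $d/N$ converge in $(0,\infty)$. For some $R=O(\log N)$ there are Transformers of depth $O(\log\log N)$ and size at most $e^R$ with the following property. For every $\delta>0$ there is $\varepsilon>0$ such that, for all large $N$,*

$$\mathbb P\big(X\text{ is in range }R\ \text{ and }\ \mathrm{Acc}(TF_\theta(X))\ge1/k+\varepsilon\big)\ge1-\delta.$$

*They have $P=0$ and use only Attn layers with at most two heads.*

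The failure in Theorem 3.1 is not caused by a lack of information. The next statement is essentially known (Banks et al., 2018; Even et al., 2024), and we include a short proof.

**Proposition 3.1.** *Fix $k\ge2$ and $\gamma\in(0,1]$, and let $d=N\to\infty$. With probability tending to one, an exhaustive search over labelings has accuracy at least $1-C\gamma^{-1}\sqrt{(\log k)/k}$.*

**Remark 3.** Take fixed $k$, $d\asymp N$, range $R=\log^2N$, and any depth budget with $\log\log N\ll L\ll\log N/\log\log N$. Such Transformers can beat chance **if and only if $\gamma>1$**. For $d=N$, $\Delta^2=k$ and a large fixed $k$, exhaustive search labels 99% of the samples correctly, while they are limited to $1/k+o(1)$.

### 3.3 The Proof Ideas

#### 3.3.1 A Randomized Approximation Bound for the Softmax Function

With $n$ logits in $[0,2\log n]$, Softmax can compute the OR of $n-1$ bits. Uniform approximation therefore needs degree $\Omega(\sqrt n)$ (Nisan and Szegedy, 1994). Randomness removes this obstacle.

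**Lemma 3.1.** *Let $u\ge2$ and $n\le e^u$. There is a random polynomial map $p:\mathbb R^n\to\mathbb R^n$ of degree at most $u^C$ such that, for every $x\in[-u,u]^n$,*

$$\mathbb P\big(\|p(x)-\mathrm{SoftMax}(x)\|_\infty>e^{-u}\big)\le e^{-u}.$$

The proof adapts the isolation idea behind probabilistic polynomials for OR (Aspnes et al., 1994) to real inputs, using Gumbel perturbations. Composing over layers gives the following.

**Proposition 3.2.** *Let $R\ge2$. For each Transformer of depth $1\le L\le R$ and size at most $e^R$, there is a random polynomial map $p$ of degree at most $R^{CL}$ such that, for every $X$ in range $R$,*

$$\mathbb P\big(\|p(X)-TF_\theta(X)\|>e^{-R^2}\big)\le e^{-R^2}.$$

#### 3.3.2 Polynomials See Only the Noise

Let $\bar\mu=k^{-1}\sum_l\mu_l$ and write $X=Y+S$, with columns

$$Y_i=Z_i+\bar\mu,\qquad S_i=\mu_{z_i}-\bar\mu.$$

Because the centers are Gaussian, $Y$ is independent of $(S,z)$. For a polynomial map $p$, put $\bar p(y)=\mathbb E\,p(y+S)$.

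**Theorem 3.3.** *Let $t\ge1$ be an integer and $\gamma\le1+1/t$. Every polynomial map $p$ of degree at most $t$, with values in a Euclidean space of any dimension, satisfies*

$$\mathbb P\big(\|p(X)-\bar p(Y)\|>\kappa^{1/6}\|\bar p(Y)\|\big)\le Ct^{16}\kappa^{1/6}.$$

**Remark 4.** No bound on the coefficients or moments of $p$ is assumed. For scalar $p$, the theorem shows that even the sign of $p(X)$ is nearly independent of the labels.

#### 3.3.3 The Proof Sketch of Theorem 3.1

To prove Theorem 3.3, we expand the variance of $p(X)$ given $Y$ as a sum over diagrams. Each diagram is made of paths of derivatives of $\bar p$, evaluated at $Y$. The derivative bound of Kane (2011) would lose a factor $\mathrm{poly}(t)$ on every edge, and so would miss the threshold. Our main estimate, Lemma A.3, pays only once per path, whatever its length.

Proposition 3.2 and Theorem 3.3 then show that the output of one Transformer is close to a matrix independent of $z$. To handle a set $\mathcal F$, we score its members on a few held-out features and select the best with one more Softmax. Held-out scoring is also used by Ding et al. (2025).

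## 4 Discussions

**Limitations.** (1) Exact ReLU is not covered. Since it is homogeneous, bounding its arguments imposes no constraint. A ReLU network is covered if it keeps its accuracy and stays in range after ReLU is replaced by a softplus of polylogarithmic sharpness. (2) A full spectral initialization is too long to count as a hint. (3) Theorem 3.2 gives better-than-chance accuracy for fixed $k$, not the optimal accuracy.

Informally, the condition on $L\log R$ stops at a known barrier. A layer can amplify a small signal by a factor of order $R$, so $O(\log N/\log R)$ layers can imitate a layer of majority gates. A lower bound for $L\log R\gg\log N$ would thus apply to constant-depth threshold circuits, for which superpolynomial lower bounds are a long-standing open problem.

**Future Works.** It remains to find the best accuracy of these networks above the threshold, and to decide whether gradient descent finds weights that succeed all the way down to it.

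## A Theoretical Background

We use three published facts.

**(F1)** (Bernstein; Trefethen, 2013, Theorem 8.2.) Let $0<h\le1\le u$, $B\ge1$ and $0<\epsilon\le1/2$. Suppose $f$ is holomorphic and bounded by $B$ within distance $h$ of an interval of length at most $2u$. Then a polynomial of degree $O\big(\frac uh\log\frac{Bu}{h\epsilon}\big)$ approximates $f$ within $\epsilon$ on that interval.

**(F2)** (Laurent and Massart, 2000.) For $a_j\ge0$ and independent standard Gaussians $g_j$,

$$\mathbb P\Big(\big|\textstyle\sum_ja_j(g_j^2-1)\big|>2\|a\|\sqrt x+2\|a\|_\infty x\Big)\le2e^{-x}.$$

**(F3)** (Paul, 2007; Bloemendal et al., 2016.) Let $G\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,I+\ell\Pi)$ rows, where $\Pi$ is an orthogonal projection of fixed rank $r$. Suppose $n/d\to y\in(0,\infty)$ and $\ell>\sqrt y$. In probability, the top $r$ eigenvalues of $G^\top G/d$ converge to $(1+\ell)(1+y/\ell)$, and the next converges to the smaller value $(1+\sqrt y)^2$. If $V$ holds the top $r$ eigenvectors, then $\|\Pi V\|$ converges to a positive constant.

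In the rest of this section, functions are evaluated at a standard Gaussian matrix $Z\in\mathbb R^{d\times N}$. The first lemma is a vector form of a lemma of Kane (2011), proved by his rotation argument.

**Lemma A.1.** *A polynomial map $W$ of degree at most $t$ satisfies $\mathbb P(\|\nabla W\|>\lambda\|W\|)\le Ct^2/\lambda$ for all $\lambda>0$.*

*Proof.* Let $Z'$ and $\xi$ be independent standard Gaussians, and put $f(s)=\langle\xi,W(Z\cos s+Z'\sin s)\rangle$. Then $f(s)=e^{-\mathrm its}q(e^{\mathrm is})$ for a polynomial $q$ of degree at most $2t$.

Suppose $q\ne0$ and $\epsilon\le1$. Whenever $e^{\mathrm is}$ is at distance at least $\epsilon$ from every root of $q$, we have $|f'(s)|\le(3t/\epsilon)|f(s)|$. The remaining $s$ form at most a fraction $t\epsilon$ of the circle. The law of $(f(s),f'(s))$ does not depend on $s$, so $\mathbb P(|f'(0)|>\lambda|f(0)|)\le3t^2/\lambda$ for every $\lambda>0$.

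Given $Z$, the variable $f'(0)$ has second moment $\|\nabla W\|^2$ and fourth moment at most $9\|\nabla W\|^4$. By Paley–Zygmund, $|f'(0)|\ge\|\nabla W\|/2$ with probability at least $1/16$. Also $|f(0)|\le3\|W\|$ with probability at least $31/32$. Hence

$$\tfrac1{32}\,\mathbb P(\|\nabla W\|>\lambda\|W\|)\le\mathbb P\big(|f'(0)|>\tfrac\lambda6|f(0)|\big)\le18t^2/\lambda.\qquad\square$$

Now consider tensors carrying *feature indices* $a\in[d]$ and *token indices* $i\in[N]$. The gradient $(\partial_{ai}U)$ adds one index of each kind. Write $\nabla_1$ for the version with the new feature index last, and $\nabla_2$ for the version with the new token index last. Define $\mathcal D$, according to the kind of the last index, by

$$(\mathcal DU)_{\dots i}=d^{-1/2}\sum_a\partial_{ai}U_{\dots a}\qquad\text{or}\qquad(\mathcal DU)_{\dots a}=N^{-1/2}\sum_i\partial_{ai}U_{\dots i}.$$

On a direct sum of tensors, $\mathcal D$ acts on each summand.

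**Lemma A.2.** *For Lipschitz $U$, we have $\mathbb E\|\mathcal DU\|^2\le\mathbb E\|U\|^2+n_0^{-1}\,\mathbb E\|\nabla U\|^2$.*

*Proof.* By symmetry it suffices to treat a single feature index. The adjoint of $\mathcal A=\sqrt d\,\mathcal D$ is $(\mathcal A^*F)_a=\sum_i(Z_{ai}-\partial_{ai})F_i$. For $F$ in the $n$-th Hermite chaos, integration by parts gives

$$\mathbb E\|\mathcal A^*F\|^2=d\,\mathbb E\|F\|^2+\sum_{a,i,j}\mathbb E[\partial_{aj}F_i\,\partial_{ai}F_j]\le d\,\mathbb E\|F\|^2+\mathbb E\|\nabla F\|^2=(d+n)\,\mathbb E\|F\|^2.$$

So $\mathcal A$ maps chaos $n+1$ to chaos $n$ with squared norm at most $d+n$. Sum over the chaos decomposition of $U$. $\square$

A *word* $\alpha$ is a finite sequence of the operators $\nabla_1,\nabla_2,\mathcal D$ that does not start with $\mathcal D$. Let $T_\alpha p$ be the result of applying them to $p$ in order. Let $s(\alpha)$ be the number of gradients in $\alpha$, and $j(\alpha)$ the number of letters $\mathcal D$.

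**Lemma A.3 (One factor per path).** *Let $p$ have degree at most $t$, with $t,\Lambda\ge1$. With probability at least $1-C(t^3/\Lambda+t^2\Lambda/\sqrt{n_0})$, all words $\alpha$ satisfy*

$$\|T_\alpha p\|\le4\sqrt t\,\Lambda^{s(\alpha)}\|p\|.$$

*Proof.* Assume $p\not\equiv0$. Put $\beta=1-1/(2t)$ and

$$V=\bigoplus_{\alpha\ne\emptyset}\Lambda^{-s(\alpha)}\beta^{j(\alpha)/2}\,T_\alpha p,\qquad W=p\oplus V.$$

Words longer than $t$ vanish and are omitted. The polynomial $W$ has no zero, because some derivative of $p$ is a nonzero constant. Sorting words by their last letter gives the pointwise identity

$$\|V\|^2=2\Lambda^{-2}\|\nabla W\|^2+\beta\|\mathcal DV\|^2.\tag{1}$$

In particular, $\|\nabla W\|\le\Lambda\|W\|$ everywhere. Define

$$g=\frac{\|p\|^2}{\|W\|^2},\qquad h=\frac{2\|\nabla W\|^2}{\Lambda^2\|W\|^2}.$$

Both lie in $[0,1]$, and $\|\nabla g\|\le4\Lambda$. By Lemma A.1, $\mathbb Eh=\int_0^1\mathbb P(h>x)\,dx\le Ct^2/\Lambda$.

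We localize Lemma A.2 to the set where $g$ is small, in the manner of the IMS localization formula from spectral theory. Let $\chi=(1-4tg)_+$, $\psi=\chi/\|W\|$ and $U=\psi V$. Almost everywhere, $\|W\|\,\|\nabla\psi\|\le17t\Lambda$. Therefore

$$\|U\|\le\chi,\qquad\|\nabla U\|\le18t\Lambda,\qquad\|\mathcal DU-\psi\,\mathcal DV\|\le\frac{\|\nabla\psi\|\,\|V\|}{\sqrt{n_0}}\le\frac{17t\Lambda}{\sqrt{n_0}}.$$

Put $\epsilon=35t\Lambda/\sqrt{n_0}$. We may assume $\epsilon\le1$, since otherwise the claim is trivial. Lemma A.2 gives $\|\psi\,\mathcal DV\|_{L^2}\le\|\chi\|_{L^2}+\epsilon$. Multiplying (1) by $\psi^2$ yields

$$\mathbb E[\chi^2(1-g-h)]=\beta\,\mathbb E\|\psi\,\mathcal DV\|^2\le\beta\,\mathbb E\chi^2+3\epsilon.$$

Since $g<1/(4t)$ wherever $\chi>0$, we get $\mathbb E\chi^2\le4t(\mathbb Eh+3\epsilon)$. Thus

$$\mathbb P\big(g\le1/(8t)\big)\le16t(\mathbb Eh+3\epsilon).$$

Outside this event, $\|W\|^2\le8t\|p\|^2$. The claim follows because $\beta^t\ge1/2$. $\square$

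## B Omitted Proofs

### B.1 Proof of Theorem 3.3

We may assume that $t^{16}\kappa^{1/6}$ is below a small universal constant.

**Step 1: The expansion.** Let $\phi_i=e_{z_i}-\mathbf 1/k\in\mathbb R^k$, so that $S_{ai}=\sum_l\mu_{l,a}\phi_{i,l}$. Let $\mathcal C_j$ be the order-$j$ cumulant tensor of $\phi_1$. Note that $\mathcal C_1=0$.

A *diagram* $\Gamma$ on $[n]$ consists of a pairing of $[n]$ and a partition of $[n]$ without singletons. View it as a bipartite multigraph with edge set $[n]$. The $m=n/2$ pairs are its *feature vertices*, and the $v$ blocks are its *token vertices*.

To define $\mathrm{wt}(\Gamma)$, assign a class in $[k]$ to each feature vertex, and hence to its two edges. At each token vertex of degree $j$, evaluate $\mathcal C_j$ at the classes of its edges. Multiply these values, and sum over all assignments.

A *labeling* gives each feature vertex an index in $[d]$ and each token vertex an index in $[N]$, with repetitions allowed. Wick's formula for $\mu$ and the moment–cumulant formula for $\phi$ give the formal power series

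$$\Phi(u):=\mathbb Ee^{\langle u,S\rangle}=\sum_n\frac1{n!}\sum_{\Gamma\text{ on }[n]}\rho^m\,\mathrm{wt}(\Gamma)\sum_{\text{labelings}}\ \prod_{\text{edges }(a,i)}u_{ai}.$$

The summands multiply over connected components. By the exponential formula, $\log\Phi$ is the same sum over connected diagrams. Expanding $\Phi(u+u')$ colors each edge *left* (for $u$) or *right* (for $u'$). Consequently $\Phi(u+u')/(\Phi(u)\Phi(u'))$ is the sum over colored diagrams in which every component has both colors. Call these *admissible*. This is the classical diagram formula for Appell polynomials (Giraitis and Surgailis, 1986).

By Taylor's formula, $\bar p=\Phi(\partial)p$ and

$$\mathbb E\|p(y+S)\|^2=\frac{\Phi(\partial+\partial')}{\Phi(\partial)\Phi(\partial')}\,\langle\bar p(y),\bar p(y')\rangle\Big|_{y'=y}.$$

Only diagrams with at most $t$ edges of each color contribute. Removing the empty diagram gives

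$$\mathbb E\|p(y+S)-\bar p(y)\|^2=\sum_{n\ge1}\frac1{n!}\sum_{\Gamma\text{ admissible on }[n]}\rho^m\,\mathrm{wt}(\Gamma)\,\mathrm{val}(\Gamma),\tag{2}$$

where

$$\mathrm{val}(\Gamma)=\sum_{\text{labelings}}\Big\langle\Big(\prod_{\text{left}}\partial_{ai}\Big)\bar p(y),\ \Big(\prod_{\text{right}}\partial_{ai}\Big)\bar p(y)\Big\rangle.$$

Call a vertex *mixed* if it meets both colors. Let $m_\times$ and $v_\times$ count the mixed feature and token vertices. Put

$$b=m_\times+v_\times,\qquad x=m-v,\qquad r=x+b.$$

Every component has a mixed vertex. The sum of $\deg-2$ over token vertices is $2x$. Hence at most $2x$ vertices have degree at least three, and their degrees sum to at most $6x$.

**Step 2: The weights.** We claim that a connected diagram satisfies

$$|\mathrm{wt}(\Gamma)|\le k^{1-v}(2t)^{6x}.\tag{3}$$

We have $\mathcal C_2=\Pi/k$, where $\Pi$ projects $\mathbb R^k$ onto $\mathbf 1^\perp$. A cycle therefore has weight $(k-1)k^{-v}$.

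Suppose $\Gamma$ is not a cycle. Each $\mathcal C_j$ sums to zero in each index, so it is unchanged by applying $\Pi$ to that index. We can thus delete each token vertex of degree two and merge its neighbors, extracting exactly a factor $1/k$. Let $v'$ token vertices remain. At each of them, use

$$\mathcal C_j(l_1,\dots,l_j)=\sum_{\tau}(-1)^{|\tau|-1}(|\tau|-1)!\,k^{-|\tau|}\,\mathbb 1\{l\text{ is constant on each block of }\tau\},$$

where $\tau$ ranges over partitions of $[j]$. A choice of partitions splits the token vertices into $v'+q$ pieces, for some $q\ge0$, and leaves at most $1+q$ components. Each component has one free class, so the resulting power of $k$ is at most $k^{1+q}k^{-v'-q}=k^{1-v'}$. Finally, $\sum_\tau(|\tau|-1)!\le j^j\le(2t)^j$. This proves (3).

Moreover, a component has weight zero if its only mixed vertex is a feature vertex. That vertex separates the left edges from the right edges. Summing over all other classes on its left gives a vector in $\mathbb R^k$. This vector is permutation invariant and sums to zero, so it vanishes.

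**Step 3: The values.** Set $\Lambda=\kappa^{-1/6}$. Given $\bar\mu$, the matrix $Y$ is a translate of $Z$. Since $n_0^{-1/2}\le\kappa$, the conclusion of Lemma A.3 holds for $\bar p$ at $y=Y$, except with probability $Ct^3\kappa^{1/6}$. Fix such a $y$.

Call a vertex *special* if it is mixed or has degree at least three. The edges split into single-colored paths with special endpoints, possibly equal, and non-special interior vertices. The number of paths is half the total degree of the special vertices. It is therefore at most $(b+2x)+x\le3r$.

Summing over the interior labels of one path applies a gradient followed by some letters $\mathcal D$. It also produces a factor $\sqrt d$ or $\sqrt N$ for each interior vertex. The left paths together give a tensor $T_\alpha\bar p(y)$, and the right paths give $T_{\alpha'}\bar p(y)$, where $s(\alpha)+s(\alpha')\le3r$.

It remains to sum over the labels of the special vertices. Write $I$, $I_\times$ and $I'$ for the label tuples of the left-only, mixed and right-only ones. Distinct pairs $(I,I_\times)$ select distinct entries of $T_\alpha\bar p$, and likewise on the right. By Cauchy–Schwarz,

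$$\Big|\sum_{I_\times}\Big\langle\sum_I(T_\alpha\bar p)[I,I_\times],\ \sum_{I'}(T_{\alpha'}\bar p)[I',I_\times]\Big\rangle\Big|\le\sqrt{\#\{I\}\,\#\{I'\}}\ \|T_\alpha\bar p\|\,\|T_{\alpha'}\bar p\|.$$

So every non-mixed vertex contributes the square root of its number of labels, and

$$|\mathrm{val}(\Gamma)|\le16t\,\Lambda^{3r}\,d^{(m-m_\times)/2}N^{(v-v_\times)/2}\,\|\bar p(y)\|^2.\tag{4}$$

**Step 4: The sum.** For one component, the powers of $\rho,k,d,N$ in (2)–(4) multiply to

$$\rho^mk^{1-v}d^{(m-m_\times)/2}N^{(v-v_\times)/2}=\gamma^v\eta^x\,k\,d^{-m_\times/2}N^{-v_\times/2}.$$

If $b\ge2$, this is at most $\gamma^v\kappa^{x+b}$, because $kn_0^{-b/2}\le(k/n_0)^{b/2}$. If $b=1$ and the weight is nonzero, then $v_\times=1$ by Step 2, and the expression equals $\gamma^{v-1}\eta^{x+1}$. In both cases it is at most $(1+1/t)^v\kappa^{x+b}$.

The whole diagram has at most $t$ token vertices. Multiplying over components gives

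$$|\rho^m\,\mathrm{wt}(\Gamma)\,\mathrm{val}(\Gamma)|\le Ct\,\big((2t)^6\Lambda^3\kappa\big)^r\,\|\bar p(y)\|^2.$$

An isomorphism class contains at most $n!$ colored diagrams, which cancels the factor $1/n!$ in (2). To specify a class, number its special vertices within $[2t]$. Then list, for each path, its two endpoints, the kind of its first endpoint, its length and its color. There are at most $16t^3$ choices per path, so at most $(17t^3)^{3r}$ classes have a given $r$. Therefore

$$\mathbb E\|p(y+S)-\bar p(y)\|^2\le Ct\sum_{r\ge1}(Ct^{15}\kappa^{1/2})^r\,\|\bar p(y)\|^2\le Ct^{16}\kappa^{1/2}\|\bar p(y)\|^2.$$

Markov's inequality, conditionally on $Y$, finishes the proof. $\square$

### B.2 Proof of Lemma 3.1

By increasing $u$, we may assume it is an integer above a large universal constant. Put

$$\Sigma=\sum_je^{x_j},\qquad\tau_*=\lceil\log\Sigma\rceil\in I:=\{-u,\dots,2u\}.$$

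We construct an approximation of $1/\Sigma$. Set

$$B=100u,\qquad b=\lceil\log B\rceil,\qquad K=u^7,\qquad A=u^9,\qquad\epsilon=ne^{-A}.$$

**Tests.** Let $\varsigma(y)=1/(1+e^{-2Ay})$. A *test at level $\tau$* is

$$1-\sum_j\varsigma\big(x_j-\log\xi_j-\tau-\tfrac12\big),$$

where the $\xi_j$ are fresh independent standard exponentials. Its absolute value is at most $e^u$. It has two further properties.

- With probability $\exp(-\Sigma e^{-\tau})$, all $x_j-\log\xi_j$ are at most $\tau$. The test is then within $\epsilon$ of $1$.
- Suppose exactly one $x_j-\log\xi_j$ is at least $\tau+1$ and the others are at most $\tau$. The test is then within $\epsilon$ of $0$. For $\tau=\tau_*$ this has probability at least $e^{-3}$.

For the last claim, put $a_j=e^{x_j-\tau_*}$ and $a=\sum_ja_j\in[e^{-1},1]$. The probability is

$$\sum_j(1-e^{-a_j/e})e^{-(a-a_j)}\ge(a/e)e^{-a}\ge e^{-3}.$$

**Gates.** A *gate at level $\tau\in I$* is the product of $B$ independent tests at each level $\tau'\in I$ with $\tau'\ge\tau+b$. Its absolute value is at most $Q=e^{3u^2B}$. The two properties of tests imply:

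- (a) If $\tau+b\le\tau_*$, the gate has absolute value at most $Q\epsilon$, except with probability $(1-e^{-3})^B\le e^{-4u}$.
- (b) If $\tau=\tau_*$, the gate is within $6uB\epsilon$ of $1$ with probability at least $\exp(-2Be^{-b})\ge e^{-2}$.

**The reciprocal.** Let $F_\tau=1-(1-\Sigma e^{-\tau-b})^K$, a polynomial in $\Sigma$ without constant term. We always have $|F_\tau|\le2e^{3uK}$. If $\tau+b\ge\tau_*$, then $F_\tau\in[0,1]$. Also $1-F_{\tau_*}\le\exp(-K/(e^2B))$.

Take $B$ independent gates $G_{\tau,q}$ at each level, and define $y$ by

$$1-\Sigma y=\prod_{\tau\in I}\prod_{q=1}^B(1-F_\tau G_{\tau,q}).$$

Then $y$ is a polynomial in $\Sigma$ and the tests. Consider the event that the bound in (a) holds for every gate to which it applies, and the bound in (b) holds for at least one gate. It fails with probability at most $4uBe^{-4u}+(1-e^{-2})^B\le e^{-u}$.

On this event, every factor has absolute value at most $2Q$, because $2e^{3uK}\epsilon\le1$. One factor has absolute value at most $e^{-u^6/C}$. Since $(2Q)^{4uB}\le e^{Cu^5}$, we get $|1-\Sigma y|\le e^{-2u}$. Hence $e^{x_j}y$ is within $e^{-2u}$ of $\mathrm{SoftMax}(x)_j$.

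**Passing to polynomials.** The expression $e^{x_j}y$ is a polynomial in the exponentials and the values of $\varsigma$. Its degree is at most $u^C$, and its absolute coefficients sum to at most $\exp(u^C)$. Each of these inputs is a function of one coordinate of $x$. For every value of the $\xi_j$, it is holomorphic and bounded by $e^{2u}$ within distance $1/(2A)$ of $[-u,u]$.

By (F1), we can replace each input by a polynomial of degree $u^{O(1)}$ with error $\exp(-u^{C'})$. For a large enough constant $C'$, this changes $e^{x_j}y$ by at most $e^{-2u}$. $\square$

### B.3 Proof of Proposition 3.2

Treat the output map as layer $L+1$. Each layer consists of polynomial maps of degree at most three, with $e^{O(R)}$ terms and coefficients, and at most one parallel application of SoftMax, $\sigma$ or $x^{-1/2}$.

There is thus a universal $C_0$ with the following property. Within distance $e^{-C_0R}$ of a hidden state reached from an input in range, the next layer is $e^{C_0R}$-Lipschitz. In that neighborhood its nonlinearities have arguments in $[-2R,2R]$, or in $[1/(2R),2R]$ for $x^{-1/2}$. An entrywise error $\epsilon$ in their values changes the layer's output by at most $e^{C_0R}\epsilon$.

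Let $u=C_1R^2$. Replace every SoftMax column by an independent polynomial from Lemma 3.1. Using (F1), replace $\sigma$ and $x^{-1/2}$ by polynomials with error $e^{-u}$ on the above intervals. Each layer now has degree at most $R^C$, so the composition has degree at most $R^{CL}$.

The input of each SoftMax polynomial is independent of that polynomial's own randomness. As long as none of them has failed, the errors satisfy $\epsilon_\ell\le e^{C_0R}(\epsilon_{\ell-1}+e^{-u})$. Since $L\le R$, a large $C_1$ keeps all errors below $e^{-C_0R-R^2}$. The probability that some first failure occurs is at most $(L+1)e^{2R}e^{-u}\le e^{-R^2}$. $\square$

### B.4 Proof of Theorem 3.1

Put $t=\lfloor\kappa^{-1/200}\rfloor$ and $\lambda=\kappa^{-c_0}$. We choose a small universal $c_0$, and then $c$ much smaller than $c_0$. The hypothesis gives $\kappa\le2^{-1/c}$, so $\kappa$ is as small as needed. We also have $\kappa\ge N^{-1/2}\ge e^{-R/2}$. Together with $R^L\le\kappa^{-c}$, this forces $R$ to be large and $L\le R$. We call all auxiliary randomness the *seed*.

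**Step 1: Raising the signal.** Let $\eta'=\min\{\kappa,k/\sqrt N\}\ge\eta$. Given an instance $X'$ with parameter $\eta'$, take an independent standard Gaussian matrix $G$ and $a^2=\eta/\eta'$. Then $aX'+\sqrt{1-a^2}\,G$ is an instance with parameter $\eta$ and the same labels.

This map is affine in $X'$, so we absorb it into the polynomials of Proposition 3.2 and put $G$ in the seed. From now on the model parameters refer to $X'$. The value of $\kappa$ is unchanged, $\gamma\le1$ still holds, and

$$k/(\eta N)\le\kappa.\tag{5}$$

**Step 2: A seminorm that controls accuracy.** Let $\mathbf 1_l\in\{0,1\}^N$ indicate class $l$, and let $n_l$ be its size. For any matrix $Q$ with $N$ columns, put $Q^\circ=Q(I-J)$ and

$$s(Q)^2=\frac k{N^2}\sum_{l=1}^k\|Q^\circ\mathbf 1_l\|^2.$$

By Chernoff's bound, $\max_ln_l\le(1+\sqrt\kappa)N/k$ except with probability $k\exp(-1/(3\kappa))\le\kappa$. On this event,

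$$s(Q)^2\le\frac{2\|Q\|^2}N,\qquad\mathrm{Acc}(A)\le\frac{1+\sqrt\kappa}k+s(A).\tag{6}$$

The first bound holds because the $\mathbf 1_l$ are orthogonal. For the second, write $A\mathbf 1_l=A^\circ\mathbf 1_l+n_lA\mathbf 1/N$. Apply Cauchy–Schwarz to the first part, and note that $A\mathbf 1/N$ is a probability vector.

If $Q$ is independent of $z$ and has columns in the unit ball, then $Q^\circ\mathbf 1=0$ gives

$$\mathbb E\,s(Q)^2=\frac{k-1}{N^2}\,\mathbb E\|Q^\circ\|^2\le\kappa^2.\tag{7}$$

**Step 3: Selecting the best candidate.** Append $d'=\lfloor d/t\rfloor\ge d/(2t)$ new rows $x_1,\dots,x_{d'}$ to the instance, with the same labels and the same $\rho$. The enlarged instance has $\gamma\le1+1/t$, and its value of $\kappa$ is at most doubled. Given $z$, the new rows are independent of everything else, with law $\mathcal N(0,I+\rho\sum_l\mathbf 1_l\mathbf 1_l^\top)$.

Let $A_\theta$ be the output of $TF_\theta$, and define

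$$\hat s_\theta=\frac k{\rho N^2}\Big(\frac1{d'}\sum_{a=1}^{d'}\|A_\theta^\circ x_a\|^2-\|A_\theta^\circ\|^2\Big).$$

Its mean over the new rows is $s(A_\theta)^2$, which is at most $2$ by (6). The average inside has mean at most $N+2\rho N^2/k$. Apply (F2) with $x=2R\le d'$, take a union bound, and use (5). Except with probability $2e^{-R}$, all $\theta\in\mathcal F$ satisfy

$$|\hat s_\theta-s(A_\theta)^2|\le C\sqrt{\frac{Rt}d}\Big(\frac k{\rho N}+2\Big)\le C\sqrt{Rt}\,\kappa\le\sqrt\kappa.$$

Let $w=\mathrm{SoftMax}\big((\lambda\hat s_\theta)_\theta\big)$ and $q_i=\bigoplus_\theta w_\theta A_{\theta,i}$, where $A_{\theta,i}$ is column $i$ of $A_\theta$. Let $Q$ have columns $q_i/\|w\|$, which lie in the unit ball.

The weights $w_\theta^2/\|w\|^2$ are proportional to $e^{2\lambda\hat s_\theta}$ and have entropy at most $R$. Their average of $\hat s_\theta$ is therefore at least $\max_\theta\hat s_\theta-R/(2\lambda)$. Hence

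$$s(Q)^2=\sum_\theta\frac{w_\theta^2}{\|w\|^2}\,s(A_\theta)^2\ge\max_\theta s(A_\theta)^2-\frac R{2\lambda}-2\sqrt\kappa.\tag{8}$$

**Step 4: Removing the signal.** In the formulas for $w$ and $q_i$, replace each $A_\theta$ using Proposition 3.2. Replace the last SoftMax using Lemma 3.1 with $u=4\lambda\ge R^2$. This gives random polynomials $\tilde w,\tilde q_i$ in the enlarged instance. Their degree is at most $(4\lambda)^CR^{CL}\le t$, by the choice of $c_0$ and $c$.

The new rows have entries at most $e^R$ in absolute value, except with probability $\kappa$. The errors $e^{-R^2}$ are then amplified by at most $e^{CR}$. Also $\|w\|\ge e^{-R/2}$. So there is an event $\mathcal G\subseteq\mathcal E$, with $\mathbb P(\mathcal E\setminus\mathcal G)\le C\kappa$, on which (6) and (8) hold and

$$\|\tilde w-w\|\le\kappa\|w\|,\qquad\|\tilde q_i-q_i\|\le\kappa\|w\|\quad\text{for all }i.$$

For each fixed seed, apply Theorem 3.3 to $\tilde w$ and to $\tilde q_i$. Denote the resulting functions of $Y$ by $\bar w$ and $\bar q_i$. Let $\bar Q_i$ be the projection of $\bar q_i/\|\bar w\|$ onto the unit ball, or zero if $\bar w=0$. The matrix $\bar Q$ depends only on $Y$ and the seed, so it is independent of $z$.

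For each $i$, the two applications fail with total probability at most $Ct^{16}\kappa^{1/6}\le C\kappa^{1/12}$. When both succeed and $\mathcal G$ holds, $\|Q_i-\bar Q_i\|\le C\kappa^{1/6}$. This distance is always at most $2$. By (6) and (7),

$$\mathbb E[\mathbb 1_{\mathcal G}\,s(Q)^2]\le2\,\mathbb E\,s(\bar Q)^2+\frac4N\,\mathbb E[\mathbb 1_{\mathcal G}\|Q-\bar Q\|^2]\le C\kappa^{1/12}.$$

Now use Markov's inequality and (8). On $\mathcal E$, except with probability $C\kappa^{1/24}$,

$$\max_\theta s(A_\theta)^2\le\kappa^{1/24}+\kappa^{c_0-c}+2\sqrt\kappa.$$

The second bound in (6) completes the proof for small $c$. $\square$

### B.5 Proof of Theorem 3.2

Constants in this proof may depend on $k$, $\gamma$ and $y_0=\lim N/d$.

**Step 1: The spectral gap.** Condition on $z$, with $n_l/N\to1/k$ for all $l$. Let $\Pi$ project onto the $(k-1)$-dimensional space of vectors that are constant on classes and orthogonal to $\mathbf 1$.

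The rows of $X(I-J)$ are independent Gaussians on $\mathbf 1^\perp$. Their covariance there is within $o(1)$ of $I+\gamma\sqrt{y_0}\,\Pi$ in operator norm. Couple them to rows with exactly that covariance. By Weyl's inequality and the Davis–Kahan theorem, (F3) applies.

Let $U,V$ hold the top $k-1$ left and right singular vectors of $X(I-J)$. Then $\|\Pi V\|$ converges in probability to a positive constant. We can also choose a constant $b$ such that the top $k-1$ singular values of

$$H_0=b\,X(I-J)/\sqrt d$$

converge to a point of $(\sqrt{2/3},1)$, while the next converges to a point below $\sqrt{2/3}$.

**Step 2: The attention layers.** We use an iteration of Newton–Schulz type; Giannou et al. (2024) implement related iterations with attention. Set

$$T_j=H_jH_j^\top H_j,\qquad H_{j+1}=\tfrac12(5H_j-3T_j)H_j^\top H_j.$$

Each round applies $f(x)=(5x^3-3x^5)/2$ to the singular values. On $[0,1]$ the function $f$ is increasing, with fixed points $0$, $\sqrt{2/3}$ and $1$. Moreover $f'(0)=f'(1)=0$, so convergence to these two points is at least quadratic. After $\tau=O(\log\log N)$ rounds, $\|H_\tau-UV^\top\|_{\rm op}\le N^{-3}$ with probability tending to one.

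One uniform attention head turns $X$ into $X(I-J)$, and the factor $b/\sqrt d$ is absorbed in later weights. For $F,G$ of bounded operator norm, two heads compute

$$\frac N\epsilon F\big[\mathrm{SoftMax}(\epsilon G^\top G)-\mathrm{SoftMax}(0)\big]=F(I-J)G^\top G+O(N\epsilon)$$

in operator norm. All $H_j$ and $T_j$ annihilate $\mathbf 1$. Each round therefore takes two such layers, writing to fresh blocks of rows. Errors grow by a constant factor per layer, so $\epsilon=N^{-5}$ keeps their total below $N^{-3}$.

Let the first row of output logits be $\sqrt{dN}$ times the first row of the last block, and let the other rows be zero. Up to $O(N^{-2})$, this row is

$$y=\sqrt N\,V\xi,\qquad\xi=\sqrt d\,U^\top e_1.$$

The size is polynomial in $N$. With probability tending to one, the hidden entries are at most $N$ in absolute value and the attention logits are $o(1)$.

**Step 3: The accuracy.** The model is invariant under rotations of $\mathbb R^d$. Choosing $V$ as a function of $X^\top X$, the vector $\xi$ is thus independent of $(V,z)$ and converges in law to $\mathcal N(0,I_{k-1})$. So there are constants $c_1,C_1>0$ such that, with probability at least $1-\delta/2$,

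$$\|y\|^2\le C_1N,\qquad\|\Pi y\|^2\ge c_1N.\tag{9}$$

Write $y_i=m_{z_i}+r_i$, where $(m_{z_i})_i=\Pi y$. Given $z$, the model is also invariant under orthogonal maps of $\mathbb R^N$ that fix every $\mathbf 1_l$. Hence, given $z$, $m$ and $\|r\|$, the vector $r$ is uniform on a sphere in the orthogonal complement of the $\mathbf 1_l$.

Represent $r$ by projecting and rescaling an independent standard Gaussian vector $g$. With $\nu=\|r\|/\sqrt N=O_{\mathbb P}(1)$, this gives $\max_i|r_i-\nu g_i|=o_{\mathbb P}(1)$. In particular, $\max_i|y_i|\le\log N$ with probability tending to one, and $X$ is then in range $O(\log N)$.

Let $\varphi(x)=e^x/(e^x+k-1)$. By the law of large numbers, the average probability of output label $1$ over class $l$ is $a_l+o_{\mathbb P}(1)$, where $a_l=\mathbb E_{g_1}\varphi(m_l+\nu g_1)$. On (9), both $m$ and $\nu$ are bounded. Since $\sum_ln_lm_l=0$, we also have $\max_lm_l-\min_lm_l\ge\sqrt{c_1}$. It follows that $\max_la_l-\min_la_l\ge c_2>0$.

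Match label $1$ to the class $l_*$ with the largest $a_l$. The other labels share the remaining probability equally, so

$$\mathrm{Acc}\ge\frac1k\Big(a_{l_*}+\sum_{l\ne l_*}\frac{1-a_l}{k-1}\Big)-o_{\mathbb P}(1)\ge\frac1k+\frac{c_2}{k(k-1)}-o_{\mathbb P}(1).\qquad\square$$

### B.6 Proof of Proposition 3.1

Let $\bar n=N/k+N^{2/3}$. Consider the labelings $z'$ whose classes all have size at most $\bar n$. The true labeling is among them with probability tending to one. Put $B(z')_{ij}=\mathbb 1\{z'_i=z'_j\}$, and let $\hat z$ maximize $F(z')=\mathrm{tr}\big(XB(z')X^\top\big)$.

Given $z$, the rows of $X$ are independent Gaussians with covariance $I+\rho B(z)$, where $\rho=\gamma k/N$. This covariance has operator norm at most $3$ for large $N$, and

$$\mathbb E[F(z')\mid z]=N^2+\gamma k\,\langle B(z),B(z')\rangle.$$

We have $\|B(z')\|^2\le N\bar n$ and $\|B(z')\|_{\rm op}\le\bar n$. Apply (F2) with $x=2N\log k$ and take a union bound. With probability at least $1-2k^{-N}$, every $F(z')$ is within $CN^2\sqrt{(\log k)/k}$ of its mean. Since $F(\hat z)\ge F(z)$ and $\|B(z)\|^2\ge N^2/k$,

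$$\langle B(z),B(\hat z)\rangle\ge\frac{N^2}k\Big(1-\frac C\gamma\sqrt{\frac{\log k}k}\Big).$$

Let $n_{ll'}$ count the samples with $z_i=l$ and $\hat z_i=l'$. The matrix $(n_{ll'}/\bar n)$ is doubly substochastic. By Birkhoff's theorem,

$$\langle B(z),B(\hat z)\rangle=\sum_{l,l'}n_{ll'}^2\le\bar n\max_\pi\sum_ln_{l,\pi(l)}=\bar nN\,\mathrm{Acc}(\hat z).$$

As $\bar n=(1+o(1))N/k$, the claim follows. $\square$
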